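\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,graphicx,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Online Conformal Selection with Bandit Feedback:\\
Validity at Every Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online conformal selection, a learner repeatedly picks one of $n$ selection
rules and sees only the success bit and the cost of its pick. It must succeed at
rate $\phi=1-\alpha$ on every input sequence and have low cost on i.i.d.\ inputs.
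Gollapudi, Kollias, Munagala and Sinop obtained regret
$O(\alpha^{-1}\sqrt{nT\log(nT)})$ over $T$ rounds, with cumulative coverage error
$O(\alpha^{-1}\sqrt T)$ on every time window. We improve both guarantees. Our
algorithm has regret $O(\sqrt{nT/\alpha})$ and never undercovers on any prefix.
Its error is $O(\sqrt{\alpha T/n})$ on all windows, and on windows of length
$L\le T/n$ it is at most $(1+\eps)\sqrt{\phi(1-\phi)L\ln(T/(nL))}$ plus
lower-order terms, simultaneously for all $L$. For $\phi\ge1/2$ we prove matching
lower bounds, including the leading constant of the last expression. More
generally, for \emph{any} pathwise requirement on the success sequence that
implies overall coverage $\phi$, the minimax regret equals the value of a dynamic
program for a single known coin, up to an additive $O(\sqrt{nT/\alpha})$. The
method also lowers the regret of interval selection from
$\widetilde O(T^{3/4})$ to the optimal $\widetilde\Theta(T^{2/3})$, and it extends
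to contextual bandits.
\end{abstract}

\section{Introduction}

A system that shortlists labels for an image, or drivers for a ride request, wants
a short list that usually contains a good option. Often it learns only whether the
list worked. Gollapudi, Kollias, Munagala and Sinop~\cite{GKMS} call this problem
\emph{online conformal selection} and model it as a bandit. Each of $n$ arms is a
rule for forming the list, and playing it reveals a success bit $Y_t$ and a cost.
Two boundary arms are always available. One selects everything and succeeds at the
maximum cost, which we normalize to $1$. The other selects nothing and fails for
free.

Given a target $\phi=1-\alpha$, the learner has two objectives. \emph{Adversarial
validity}~\cite{GC} asks that the coverage error
\[
   D_I=\sum_{t\in I}(\phi-Y_t)
\]
be small on windows $I$ of consecutive rounds, whatever the input.
\emph{Stochastic efficiency} asks that, on i.i.d.\ inputs, the total cost be close
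to that of the cheapest mixture of arms with success probability at least $\phi$.
The main result of~\cite{GKMS} is an algorithm with
$|D_I|\le\alpha^{-1}\sqrt T+2$ on all windows after initialization, and with
regret $O(\alpha^{-1}\sqrt{nT\log(nT)})$. We determine how far these two bounds can
be improved together.

\paragraph{Validity notion.}
A bound of order $\sqrt T$ says nothing about windows shorter than $\sqrt T$. The
algorithm of~\cite{GKMS} can in fact fail about $\sqrt T$ times in a row: its dual
variable starts at $0$, moves by less than $1/\sqrt T$ per round, and must reach
$1$ before the sure-success arm is played. We therefore seek bounds that scale with
the length of the window. We also study the most general pathwise notion, in which
an arbitrary set $\V\subseteq\{0,1\}^T$ lists the acceptable success sequences. All
our validity guarantees are deterministic.

\paragraph{Algorithmic Idea.}
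We keep the boundary rule of~\cite{GKMS}. A price $\lambda_t$ is charged for
failure; success is forced when $\lambda_t\ge1/\alpha$, and failure is forced when
$\lambda_t\le0$. What changes is the price. Consider the \emph{coin instance}, in
which every non-boundary arm is free and succeeds with probability exactly $\phi$.
Nothing has to be learned there, and staying valid is a control problem. Its
optimal policy is exactly the boundary rule, with $\lambda_t$ equal to the
cost-to-go after a failure minus the cost-to-go after a success. Since $Y_t$ is
binary, the cost-to-go is an affine function of $Y_t$, and the Bellman equation
becomes an identity along every path. The same prices can therefore be used on any
instance, and they leave an unconstrained bandit problem. An approximate
cost-to-go works as well, and we construct one from logarithmically many counters.

\subsection{Our Contributions}

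\paragraph{Finite-arm conformal selection with bandit feedback.}
For $T\ge n/\alpha$ and any fixed $\eps>0$, one efficient algorithm has regret at
most $26\sqrt{nT/\alpha}$ and, on every input, satisfies
$\sum_{s\le t}Y_s\ge\phi t$ for all $t$ and
\[
 |D_I|\le\min\Big\{4\sqrt{\alpha T/n},\
 (1+\eps)\sqrt{\phi(1-\phi)L\ln_+\tfrac{T}{nL}}
 +O_\eps\big(\sqrt{\alpha L}+\ln\tfrac{2T}{n}\big)\Big\}
\]
for all windows $I$, where $L=|I|$ and $\ln_+=\max\{\ln,0\}$
(Corollary~\ref{cor:main}). For fixed $\phi$, the success rate thus approaches
$\phi$ on all windows of length $\omega(\log T)$, compared with $\omega(\sqrt T)$
before. The regret bound also allows adversarial costs.

Now let $\phi\ge1/2$ and $n\ge4$. The regret is then optimal up to an absolute
constant among algorithms that finish without a coverage deficit
(Theorem~\ref{thm:minimax}). No algorithm with regret of this order can improve the
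order of the first term in the minimum. For fixed $\phi$, none can improve the
leading constant of the second term at even one length
$\ln(T/n)\ll L\ll T/n$ (Theorem~\ref{thm:windowlb}).

\paragraph{Arbitrary validity requirements.}
Let $P(\V)$ be the least expected cost of meeting a requirement $\V$ on the coin
instance. If every sequence in $\V$ has at least $\phi T$ successes and $n\ge3$,
then the minimax regret lies between $P(\V)$ and $P(\V)+24\sqrt{nT/\alpha}$
(Theorem~\ref{thm:minimax}). Up to the cost of learning, a single instance is thus
the hardest for all such requirements.

\paragraph{Consequences for score thresholds, intervals and contexts.}
For score thresholds the regret becomes $O(\alpha^{-1/3}T^{2/3})$, with no
logarithm. For intervals it falls from $\widetilde O(T^{3/4})$ to
$\widetilde O(T^{2/3})$. In both cases the coverage error falls from $O(\sqrt T)$
to $O(T^{1/3})$, and the exponent $2/3$ is optimal. We also treat contextual
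bandits with a finite policy class, an extension posed as an open question
in~\cite{GKMS}. Table~\ref{tab:comparison} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Guarantees under bandit feedback. The last three rows treat $\phi$ as a
constant, and the third row is for $\ln(T/n)\ll L\ll T/n$.}
\label{tab:comparison}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Quantity & Gollapudi et al.~\cite{GKMS} & This paper & Lower bound\\
\midrule
Regret, $n$ arms & $O(\alpha^{-1}\sqrt{nT\log(nT)})$ & $O(\sqrt{nT/\alpha})$
  & Theorem~\ref{thm:minimax}\\
Error on any window & $O(\alpha^{-1}\sqrt T)$ & $O(\sqrt{\alpha T/n})$
  & Theorem~\ref{thm:windowlb}(a)\\
Error on windows of length $L$ & $O(\min\{L,\sqrt T\})$
  & $(1+\eps)\sqrt{\phi(1-\phi)L\ln(T/(nL))}$ & Theorem~\ref{thm:windowlb}(b)\\
Regret, thresholds & $\widetilde O(T^{2/3})$ & $O(T^{2/3})$
  & Theorem~\ref{thm:intervallb}\\
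Regret, intervals & $\widetilde O(T^{3/4})$ & $O(T^{2/3}\log^{1/3}T)$
  & Theorem~\ref{thm:intervallb}\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Related Work}

Pathwise validity through Adaptive Conformal Inference (ACI) is due to Gibbs and
Cand\`es~\cite{GC}. Efficiency under full or semi-bandit feedback is studied
in~\cite{Srinivas,Ge,Yeh}, and Bhatnagar et al.~\cite{Bhatnagar} control
quantile-loss regret on all windows. The closest work is~\cite{GKMS}. We take from
it the model, the boundary rule with threshold $1/\alpha$, and the idea of paying
for forced successes with a drop in a potential. Changing the step size
in~\cite{GKMS} trades its uniform window bound against regret, but the resulting
bound still does not depend on the window length.

Two recent papers study the cost of pathwise coverage when scores are observed.
Gui, Barber and Ma~\cite{GBM} show that two-sided prefix error $O(t^{1-\beta})$
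forces $\Theta(T^{\max\{1/2,\beta\}})$ disagreements with an exactly calibrated
oracle. Theorem~\ref{thm:windowlb}(a) is an analogue of their enforcement cost.
Liu~\cite{Liu} determines the excess set size needed to avoid undercoverage on
every prefix when the coverage--size frontier is quadratically curved. One of his
lower bounds sums over disjoint windows, as does our
Theorem~\ref{thm:windowlb}(b). The main results of both papers concern prefix
constraints and full feedback.

Our problem is also a constrained bandit. If the only requirement is a total of at
most $\alpha T$ failures, it is an instance of bandits with knapsacks, and the
bounds of Badanidiyuru, Kleinberg and Slivkins~\cite{BwK} already give the rate
$\sqrt{nT/\alpha}$ up to logarithms. Our proof that this term is necessary is the
standard one~\cite{ACFS,BwK}. Prefix constraints resemble replenishable
budgets~\cite{KK,BCCF}. Giving Lagrangian losses to an adversarial bandit learner
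is a known template~\cite{ISSS,BCCF}. Our contribution lies in the choice of prices
and in the validity they enforce.

Several tools are borrowed. Turning a value function into an algorithm for
individual sequences goes back to Cover~\cite{Cover} and is developed
in~\cite{RSS}; dynamic programming was used for conformal intervals
in~\cite{BCI}. Our counters are Page's CUSUM statistics~\cite{Page}, and
exponential potentials of queues appear in constrained online learning
in~\cite{SV}. Our base learner combines the Tsallis regularizer~\cite{AB} with
implicit exploration~\cite{KNVM} and the freezing of unlikely arms used for
small-loss bounds~\cite{AAGO,LST}.

\section{Online Conformal Selection with Bandit Feedback}

We describe the model and the algorithm, prove validity and then efficiency, and
give the lower bounds. The applications come last.

\subsection{The Multi-armed Bandit Model}

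There are $n\ge2$ arms, a known horizon $T$, and a target $\phi\in(0,1)$. We write
\[
 \alpha=1-\phi,\qquad \sigma^2=\alpha\phi,\qquad [u]_+=\max\{u,0\}.
\]
Round $t$ has a success vector $r_t\in\{0,1\}^n$ and a cost vector
$c_t\in[0,1]^n$. (For costs in $[0,C_{\max}]$, multiply all regret bounds by
$C_{\max}$.) The learner plays $i_t$ and sees $Y_t=r_{i_t,t}$ and $c_{i_t,t}$. Arm
$i_{\max}$ always has success $1$ and cost $1$, and arm $i_{\min}$ always has
success $0$ and cost $0$. Let $\F_{t-1}$ record everything that happened before
round $t$. The pair $(r_t,c_t)$ may depend on $\F_{t-1}$, but not on the learner's
fresh randomness in round $t$. Put $h_t=(Y_1,\dots,Y_t)$ and
$S_t=\sum_{s\le t}(Y_s-\phi)$.

\begin{description}
\item[Conformal Validity:] A \emph{requirement} is a nonempty set
$\V\subseteq\{0,1\}^T$. An algorithm is \emph{$\V$-valid} if $h_T\in\V$ with
probability one on every input sequence.
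\item[Efficiency:] A fixed distribution $x$ over arms is \emph{feasible} if
$\E[\ip{x}{r_t}\mid\F_{t-1}]\ge\phi$ almost surely for all $t$. The regret is
\[
 \Reg=\sup_{x\text{ feasible}}\ \E\sum_{t=1}^T\big(c_{i_t,t}-\ip{x}{c_t}\big).
\]
\end{description}

For i.i.d.\ inputs, $\Reg=\E\sum_tc_{i_t,t}-TC^*$, where $C^*$ is the least
expected cost of a mixture with success probability at least $\phi$. This is the
regret of~\cite{GKMS}. Our upper bounds hold for the general definition, and our
lower bounds use i.i.d.\ inputs. The \emph{minimax regret} $R^*(\V)$ is the
infimum, over $\V$-valid algorithms, of the worst regret on an i.i.d.\ instance.

For $n\ge3$, the \emph{coin instance} gives every non-boundary arm cost $0$ and
success $Z_t$, where the $Z_t$ are i.i.d.\ Bernoulli$(\phi)$. Here $C^*=0$, so the
regret is the expected number of plays of $i_{\max}$.\footnote{In~\cite{GKMS},
non-boundary arms have positive mean cost. Giving the free arms in
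Section~\ref{sec:lower} a fixed cost $\eta>0$ weakens the regret lower bounds there
by at most $\eta T$, and $\eta$ can be arbitrarily small.}

\subsection{The Boundary Rule with Potential-Based Prices}

A \emph{potential} assigns a value $\Phi(h)\in[0,\infty]$ to each binary string $h$
of length at most $T$, with $\Phi(\emptyset)<\infty$. Write $h0$ and $h1$ for the
two extensions of $h$. The potential has \emph{drift} $\rho\ge0$ if, for every $h$
of length less than $T$,
\begin{equation}\label{eq:drift}
 \min\big\{1+\Phi(h1),\ \ \Phi(h0),\ \ \phi\,\Phi(h1)+\alpha\,\Phi(h0)\big\}
 \le\Phi(h)+\rho .
\end{equation}
The three terms correspond to playing $i_{\max}$, $i_{\min}$ and the coin.

The algorithm takes such a potential and a \emph{base learner}, which is any bandit
algorithm for losses in $[0,1]$. Round $t$ has three steps.
\begin{enumerate}
\item \textbf{Price.} Set
$\lambda_t=\Phi(h_{t-1}0)-\Phi(h_{t-1}1)\in[-\infty,\infty]$.
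\item \textbf{Selection.} The base learner proposes an arm $j_t$. Play $i_{\max}$
if $\lambda_t\ge1/\alpha$, play $i_{\min}$ if $\lambda_t\le0$, and play $j_t$
otherwise. Denote these three sets of rounds by $T_H$, $T_L$ and $T_M$.
\item \textbf{Feedback.} Give the base learner the loss $\ell_{j_t,t}$, where
$\ell_t=0$ for $t\notin T_M$ and
\[
 \ell_{i,t}=\tfrac{\alpha}{2}\big(c_{i,t}+\lambda_t(1-r_{i,t})\big)\in[0,1]
 \qquad\text{for }t\in T_M .
\]
\end{enumerate}

\begin{lemma}\label{lem:account}
On every path, each $\lambda_t$ is well defined, each $\Phi(h_t)$ is finite, and
\[
 |T_H|+\sum_{t\in T_M}\lambda_t(Y_t-\phi)\le\Phi(\emptyset)+\rho T .
\]
\end{lemma}

\begin{proof}
Let $h=h_{t-1}$, and assume inductively that $\Phi(h)<\infty$.
By~\eqref{eq:drift}, at least one of $\Phi(h0)$ and $\Phi(h1)$ is finite, so
$\lambda_t$ is defined. If both are finite, the three terms in~\eqref{eq:drift}
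equal $\Phi(h1)$ plus $1$, $\lambda_t$ and $\alpha\lambda_t$, respectively. The
minimum is therefore the first term on $T_H$, the second on $T_L$, and the third on
$T_M$. This remains true if $\lambda_t=\pm\infty$. On $T_M$ we also have
$\Phi(h_t)=\Phi(h1)+\alpha\lambda_t-\lambda_t(Y_t-\phi)$. Hence
\[
 \Phi(h_t)\le\Phi(h_{t-1})+\rho-
 \begin{cases}1,&t\in T_H,\\ 0,&t\in T_L,\\ \lambda_t(Y_t-\phi),&t\in T_M.\end{cases}
\]
In particular $\Phi(h_t)<\infty$. Sum over $t$ and use $\Phi(h_T)\ge0$.
\end{proof}

The potential $\frac\eta2S_t^2$ gives the ACI price of~\cite{GKMS} with step size
$\eta$, up to a constant shift. We use two other potentials.

\paragraph{The optimal potential.}
Given a requirement $\V$, define $\Phi_\V$ on strings of length $T$ to be $0$ on
$\V$ and $\infty$ elsewhere. Extend it backward by
\begin{equation}\label{eq:bellman}
 \Phi_\V(h)=\min\big\{1+\Phi_\V(h1),\ \ \Phi_\V(h0),\ \
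 \phi\,\Phi_\V(h1)+\alpha\,\Phi_\V(h0)\big\},
\end{equation}
and set $P(\V)=\Phi_\V(\emptyset)$. Following one member of $\V$ with the first two
options shows that $P(\V)\le T$. This potential has drift $0$. It may take
exponential time to compute.

\paragraph{The multi-scale potential.}
Fix $B\ge4$ and $\eps\in(0,1]$. The \emph{scales} are the integers $k\ge0$ with
$\theta_k:=e^{\eps k}/B\le\eps$. There are at most $1+\eps^{-1}\ln B$ of them, and
possibly none. For each scale let
\[
 \delta_k=\frac{1+\eps}{2}\,\sigma^2\theta_k,\qquad
 w_k=\frac{\eps^2}{4}(B\theta_k)^{-1-\eps},\qquad
 f_k(u)=\frac{w_k}{\alpha\theta_k}\,g\big(\theta_k[u]_+\big),
\]
where $g(u)=e^u-1-u$. Keep two counters per scale, which measure recent
undercoverage and recent overcoverage:
\[
 Q^\pm_{k,0}=0,\qquad
 Q^\pm_{k,t}=\big[Q^\pm_{k,t-1}\pm(\phi-Y_t)-\delta_k\big]_+ .
\]
These are functions of $h_t$, and we define
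\begin{equation}\label{eq:multi}
 \Phi(h_t)=\frac{(3B/4-S_t)^2}{\alpha B}
 +\sum_k\big(f_k(Q^+_{k,t})+f_k(Q^-_{k,t})\big).
\end{equation}
Since $1-e^{-\eps^2}\ge\eps^2/2$, the weights satisfy
\begin{equation}\label{eq:weights}
 \sum_kw_k\theta_k\le\frac{\eps^2}{4B}\sum_{k\ge0}e^{-\eps^2k}\le\frac1{2B}.
\end{equation}

\begin{lemma}\label{lem:multi}
The multi-scale potential has $\Phi(\emptyset)=9B/(16\alpha)$ and drift $2/B$.
\end{lemma}

\begin{proof}
The initial value is immediate. For the drift we bound the third term
of~\eqref{eq:drift}. Let $z=\phi-Y$ with $Y\sim\mathrm{Bernoulli}(\phi)$, so that
$\E z=0$, $\E z^2=\sigma^2$ and $|z|\le1$. The quadratic part of~\eqref{eq:multi}
grows in expectation by $\sigma^2/(\alpha B)\le1/B$.

For $|u|\le\eps$ we have $e^u\le1+u+(1+\eps)u^2/2$, and therefore
$\E e^{\pm\theta_kz}\le e^{\theta_k\delta_k}$. Since $g([u]_+)\le g(u)$, every
$Q\ge0$ satisfies
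\[
 \E\,g\big(\theta_k[Q\pm z-\delta_k]_+\big)
 \le e^{\theta_kQ}-1-\theta_k(Q-\delta_k)=g(\theta_kQ)+\theta_k\delta_k .
\]
Each counter thus contributes at most $w_k\delta_k/\alpha\le w_k\theta_k$.
By~\eqref{eq:weights}, all counters together contribute at most $1/B$.
\end{proof}

\subsection{Adversarial Conformal Validity}

With the optimal potential, Lemma~\ref{lem:account} gives $\Phi_\V(h_T)<\infty$, so
the algorithm is $\V$-valid. The multi-scale potential needs more work, because a
short window may undercover while a longer one overcovers. The two then push the
price in opposite directions. We show that a counter near its limit always
outweighs all the opposing terms.

\begin{theorem}\label{thm:valid}
Run the algorithm with the multi-scale potential and any base learner. On every
path, $0\le S_t\le B$ for all $t$. Moreover, every window $I\subseteq[1,T]$ of
length $L$ satisfies, with $v=\sigma^2L$,
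\[
 |D_I|\le\min\Big\{B,\ (1+5\eps)\sqrt{v\ln_+(B^2/v)}
 +C_\eps\big(\sqrt v+\ln B\big)\Big\},
\]
where $C_\eps$ depends only on $\eps$.
\end{theorem}

\begin{proof}
Choose $A\ge3$, depending only on $\eps$, so large that
\begin{equation}\label{eq:A}
 \frac{\eps^2}{4}e^A\ge16
 \qquad\text{and}\qquad
 e\sum_{m\ge1}\exp\big(-\eps^2m-Ae^{-\eps m}\big)\le\frac18 .
\end{equation}
This is possible because the series tends to $0$ as $A\to\infty$, by dominated
convergence. Define
\[
 H_k=\frac{(1+2\eps)\ln(B\theta_k)+A}{\theta_k},\qquad
 M_k=w_ke^{\theta_kH_k}=\frac{\eps^2}{4}e^{A+\eps^2k}\ge16 .
\]
Since $A\ge1+2\eps$, the function $((1+2\eps)\ln(B\theta)+A)/\theta$ is
nonincreasing for $\theta\ge1/B$. So $H_k$ is nonincreasing in $k$.

\medskip\noindent\textbf{Invariants.}
We prove by induction on $t$ that, for all scales $j$ and $k$,
\begin{gather}
 0\le S_t\le B,\qquad Q^\pm_{k,t}\le H_k,\label{eq:inv1}\\
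 Q^-_{k,t}\le S_t,\qquad Q^+_{k,t}\le B-S_t,\qquad
 Q^+_{k,t}+Q^-_{j,t}\le\max\{H_j,H_k\}.\label{eq:inv2}
\end{gather}
They hold at $t=0$. Assume that they hold at $t-1$.

It suffices to prove~\eqref{eq:inv1} at time $t$. Indeed, consider one inequality
of~\eqref{eq:inv2}. If a counter in it is zero at time $t$, the inequality follows
from~\eqref{eq:inv1}. Otherwise no counter in it was truncated in round $t$. The
terms $\pm(\phi-Y_t)$ then cancel, and the slack in the inequality increases.

A failure can violate only $S_t\ge0$ or some $Q^+_{k,t}\le H_k$. A success can
violate only $S_t\le B$ or some $Q^-_{k,t}\le H_k$. We show that
$\alpha\lambda_t\ge1$ whenever a failure would cause a violation, and that
$\lambda_t\le0$ whenever a success would. The two situations are then mutually
exclusive, and in each of them the boundary rule forces the harmless outcome.

Let $u_k^+=Q^+_{k,t-1}+\phi-\delta_k$ and $u_k^-=Q^-_{k,t-1}+\alpha-\delta_k$.
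From~\eqref{eq:multi},
\[
 \alpha\lambda_t=\mu+\sum_k(\mu_k^+-\mu_k^-),
\]
where
\[
 \mu=\frac2B\Big(\frac{3B}4-S_{t-1}+\phi-\frac12\Big),\qquad
 \mu_k^\pm=\alpha\big(f_k(u_k^\pm)-f_k(u_k^\pm-1)\big)
 =\int_{u_k^\pm-1}^{u_k^\pm}w_k\big(e^{\theta_k[u]_+}-1\big)\,du\ge0 .
\]
As $B\ge4$ and $0\le S_{t-1}\le B$, we have $-3/4\le\mu\le7/4$. For either sign,
the bound $e^{\theta_k}-1\le2\theta_k$ and~\eqref{eq:weights} give
\begin{equation}\label{eq:small}
 \sum_{k:\,u_k^\pm\le1}\mu_k^\pm\le\frac1B\le\frac14 .
\end{equation}

\medskip\noindent\textbf{Case 1: $S_t$ could leave $[0,B]$.}
Suppose $S_{t-1}<\phi$. Then $\mu\ge3/2-1/B\ge5/4$, and every $u_k^-\le1$
by~\eqref{eq:inv2}. So~\eqref{eq:small} gives $\alpha\lambda_t\ge1$. Suppose instead
that $S_{t-1}>B-\alpha$. Then $\mu\le-1/2+1/B\le-1/4$ and every $u_k^+\le1$, so
$\lambda_t\le0$.

\medskip\noindent\textbf{Case 2: a counter could exceed its limit.}
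Suppose $u_k^+>H_k$. Since $\theta_k\le1$ and $\theta_kH_k\ge3$,
\[
 \mu_k^+\ge w_k\big(e^{\theta_kH_k-1}-1\big)\ge M_k(e^{-1}-e^{-3})\ge M_k/4 .
\]
By~\eqref{eq:inv2}, $u_k^++u_j^-\le\max\{H_j,H_k\}+1$, so
$u_j^-\le[H_j-H_k]_++1$ for every $j$. For $j\ge k$ this says $u_j^-\le1$, and these
scales contribute at most $1/4$ by~\eqref{eq:small}. For $j=k-m$ with $m\ge1$, we
have $\theta_jH_k=e^{-\eps m}\theta_kH_k\ge Ae^{-\eps m}$, and hence
\[
 \mu_j^-\le w_je^{\theta_j(H_j-H_k+1)}\le eM_je^{-\theta_jH_k}
 \le eM_k\exp\big(-\eps^2m-Ae^{-\eps m}\big).
\]
By~\eqref{eq:A}, these scales contribute at most $M_k/8$. Therefore
\[
 \mu_k^+-\sum_j\mu_j^-\ge\frac{M_k}8-\frac14\ge\frac74,
\]
and $\alpha\lambda_t\ge-3/4+7/4=1$. If instead $u_k^->H_k$, the same computation
with the signs exchanged gives $\mu_k^--\sum_j\mu_j^+\ge7/4$. Then
$\alpha\lambda_t\le7/4-7/4=0$. This completes the induction.

\medskip\noindent\textbf{Bounding the window error.}
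The bound $|D_I|\le B$ follows from $0\le S_t\le B$. Summing
$\pm(\phi-Y_t)\le Q^\pm_{k,t}-Q^\pm_{k,t-1}+\delta_k$ over $t\in I$ gives, for every
scale $k$,
\begin{equation}\label{eq:line}
 |D_I|\le H_k+\frac{1+\eps}{2}\,\theta_kv .
\end{equation}
Let $\kappa=\ln(B^2/v)$. If $\kappa<1$ or $B<1/\eps$, then
$B\le\sqrt{ev}+1/\eps$ and we are done. Otherwise put $\theta^*=\sqrt{\kappa/v}$, so
that $B\theta^*=\sqrt{\kappa e^\kappa}\ge1$. Let $k$ be the largest scale with
$\theta_k\le\theta^*$. The second term of~\eqref{eq:line} is at most
$\frac{1+\eps}{2}\sqrt{v\kappa}$.

If $\theta^*>\eps$, then $k$ is the last scale. Thus $\eps/e\le\theta_k\le1$ and
$H_k\le(e/\eps)(3\ln B+A)$. If $\theta^*\le\eps$, then
$\theta_k\ge e^{-\eps}\theta^*$. Using $e^\eps\le1+2\eps$ and
$\ln\kappa\le\sqrt\kappa$, we get
\[
 H_k\le e^\eps\sqrt{\frac v\kappa}\Big((1+2\eps)\frac{\kappa+\ln\kappa}{2}+A\Big)
 \le\frac{1+8\eps}{2}\sqrt{v\kappa}+e(A+2)\sqrt v .
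\]
In both cases~\eqref{eq:line} gives the stated bound.
\end{proof}

\subsection{Stochastic Efficiency}

\begin{theorem}\label{thm:regret}
Let $\Phi$ have drift $\rho$, and let $F\ge\alpha T$. Suppose that the algorithm
fails at most $F$ times on every path, whatever the base learner. With the base
learner of Lemma~\ref{lem:base} below,
\[
 \Reg\le\Phi(\emptyset)+\rho T+\frac{24}{\alpha}\sqrt{nF}.
\]
In particular, the multi-scale potential gives
$\Reg\le\frac{9B}{16\alpha}+\frac{2T}{B}+24\sqrt{nT/\alpha}$.
\end{theorem}

Choosing $B$ gives our main guarantee.

\begin{corollary}\label{cor:main}
Let $T\ge n/\alpha$ and $\eps\in(0,1]$, and use the multi-scale potential with
$B=4\sqrt{\alpha T/n}$. Then $\Reg\le26\sqrt{nT/\alpha}$. On every path,
$\sum_{s\le t}Y_s\ge\phi t$ for all $t$, and every window $I$ of length $L$
satisfies
\[
 |D_I|\le\min\Big\{4\sqrt{\alpha T/n},\
 (1+5\eps)\sqrt{\sigma^2L\ln_+\tfrac{T}{nL}}
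 +O_\eps\big(\sqrt{\alpha L}+\ln\tfrac{2T}{n}\big)\Big\}.
\]
\end{corollary}

\begin{proof}
The regret bound of Theorem~\ref{thm:regret} equals
$(\frac9{4n}+\frac12+24)\sqrt{nT/\alpha}$. In Theorem~\ref{thm:valid}, use
$B^2/v=\frac{16}{\phi}\cdot\frac{T}{nL}$, together with $\phi\ln(16/\phi)\le3$ and
$\ln B\le2\ln(2T/n)$.
\end{proof}

When $T<n/\alpha$, every algorithm has regret at most $T\le\sqrt{nT/\alpha}$, and
one can take $B=4$.

\subsubsection{Proof of Theorem~\ref{thm:regret}}

We first reduce to the regret of the base learner,
$R_{\mathrm{base}}=\max_i\E\sum_t(\ell_{j_t,t}-\ell_{i,t})$.

\begin{lemma}\label{lem:reduction}
For any base learner and any potential with drift $\rho$, we have
$\Reg\le\Phi(\emptyset)+\rho T+\frac2\alpha R_{\mathrm{base}}$.
\end{lemma}

\begin{proof}
Fix a feasible $x$. The excess cost $c_{i_t,t}-\ip{x}{c_t}$ is at most $1$ on $T_H$
and at most $0$ on $T_L$. On $T_M$ it equals
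\[
 \frac2\alpha\big(\ell_{j_t,t}-\ip{x}{\ell_t}\big)
 +\lambda_t(Y_t-\phi)+\lambda_t\big(\phi-\ip{x}{r_t}\big).
\]
Since $\ell_t=0$ outside $T_M$, the first terms sum to at most
$\frac2\alpha R_{\mathrm{base}}$ in expectation. Lemma~\ref{lem:account} bounds the
sum of the second terms together with $|T_H|$. The price $\lambda_t$ and the event
$t\in T_M$ are $\F_{t-1}$-measurable, and $0<\lambda_t<1/\alpha$ on $T_M$. By
feasibility, the sum of the third terms has nonpositive expectation.
\end{proof}

A base loss can exceed $\alpha/2$ only in a round that fails, and validity limits
the number of such rounds. We therefore use a learner suited to small total loss.
Its ingredients come from~\cite{AB,KNVM,AAGO,LST}.

\begin{lemma}\label{lem:base}
For each $F>0$ there is a base learner such that
$R_{\mathrm{base}}\le12\sqrt{nF}$ whenever $\sum_t\ell_{j_t,t}\le F$ holds on every
path.
\end{lemma}

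\begin{proof}
If $F\le n$, every learner has $R_{\mathrm{base}}\le F\le\sqrt{nF}$. Assume $F>n$.
Let $\gamma=F^{-1/2}$ and $\xi=(nF)^{-1/2}$, and let $\mathcal K$ be the probability
simplex translated by $\xi\one$. Put $\psi(q)=-\frac2\gamma\sum_i\sqrt{q_i}$. On
$\mathcal K$ we have $1\le\sum_iq_i\le2$, so $-\beta\le\psi\le0$ with
$\beta=2\sqrt{2nF}$.

In round $t$ the learner computes
\[
 q_t=\arg\min_{q\in\mathcal K}\ \ip{q}{\widehat L_{t-1}}+\psi(q),
 \qquad\text{where }\widehat L_{t-1}=\sum_{s<t}\widehat\ell_s .
\]
Call the minimum value $\Psi_{t-1}$. The learner draws $j_t$ from $q_t-\xi\one$ and
sets $\widehat\ell_{i,t}=\one\{j_t=i\}\,\ell_{i,t}/q_{i,t}$. Then
$\E\widehat\ell_{i,t}\le\E\ell_{i,t}$, and its loss $a_t=\ell_{j_t,t}$ equals
$\ip{q_t}{\widehat\ell_t}$.

\medskip\noindent\textbf{One step.} We claim that
\begin{equation}\label{eq:step}
 a_t-\frac{\gamma a_t}{\sqrt{q_{j_t,t}}}\le\Psi_t-\Psi_{t-1}\le a_t .
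\end{equation}
The upper bound follows by evaluating the new objective at $q_t$. For the lower
bound, let $d_i=\sqrt{q_{i,t+1}}-\sqrt{q_{i,t}}$. The Bregman divergence of $\psi$
between $q_{t+1}$ and $q_t$ is $\sum_id_i^2/(\gamma\sqrt{q_{i,t}})$, and
$q_{i,t+1}-q_{i,t}\ge2d_i\sqrt{q_{i,t}}$. First-order optimality of $q_t$ therefore
gives
\[
 \Psi_t-\Psi_{t-1}-a_t
 \ge\sum_i\Big(2d_i\sqrt{q_{i,t}}\,\widehat\ell_{i,t}
 +\frac{d_i^2}{\gamma\sqrt{q_{i,t}}}\Big)
 \ge-\gamma\sum_iq_{i,t}^{3/2}\,\widehat\ell_{i,t}^{\,2}
 =-\frac{\gamma a_t^2}{\sqrt{q_{j_t,t}}}.
\]
Since $a_t^2\le a_t$, the claim follows.

\medskip\noindent\textbf{The estimates stay bounded.}
By the upper bound in~\eqref{eq:step} and $\Psi_0\le0$,
\[
 \min_k\widehat L_{k,t-1}\le\ip{q_t}{\widehat L_{t-1}}\le\Psi_{t-1}+\beta\le F+\beta .
\]
If $j_t=i$, then $q_{i,t}>\xi$, so mass can be moved from $i$ to any other arm $k$
within $\mathcal K$. Optimality of $q_t$ implies
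$\widehat L_{i,t-1}-1/(\gamma\sqrt{q_{i,t}})\le\widehat L_{k,t-1}$ for all $k$. Thus
\[
 \widehat L_{i,t}\le F+\beta+\frac1{\gamma\sqrt\xi}+\frac1\xi\le(3+2\sqrt2)F\le6F .
\]
An estimate changes only when its arm is drawn, so $\widehat L_{i,T}\le6F$ for all
$i$.

\medskip\noindent\textbf{Bounding the regret.}
By Cauchy--Schwarz,
\[
 \gamma\sum_t\frac{a_t}{\sqrt{q_{j_t,t}}}
 \le\gamma\Big(\sum_ta_t\Big)^{1/2}\Big(\sum_i\widehat L_{i,T}\Big)^{1/2}
 \le\sqrt{6nF}.
\]
Evaluating the final objective at the $i$th vertex of $\mathcal K$ gives
$\Psi_T\le\widehat L_{i,T}+6nF\xi$. Also $\Psi_0\ge-\beta$. Summing the lower bound
in~\eqref{eq:step} now yields
\[
 \sum_ta_t\le\widehat L_{i,T}+(6+2\sqrt2+\sqrt6)\sqrt{nF}.
\]
The constant is less than $12$, and taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
In every round, $\ell_{j_t,t}\le\alpha/2+(1-Y_t)/2$. Hence
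$\sum_t\ell_{j_t,t}\le(\alpha T+F)/2\le F$ on every path.
Lemmas~\ref{lem:reduction} and~\ref{lem:base} give the first claim. For the
multi-scale potential, Theorem~\ref{thm:valid} gives $S_T\ge0$, so we may take
$F=\alpha T$. Lemma~\ref{lem:multi} supplies $\Phi(\emptyset)$ and $\rho$.
\end{proof}

\subsection{Optimality of the Guarantees}\label{sec:lower}

We write $\kl(p,p')$ for the relative entropy between Bernoulli distributions, and
recall that $\kl(p,p')\le(p-p')^2/(p'(1-p'))$.

\subsubsection{The Minimax Regret of an Arbitrary Requirement}

\begin{theorem}\label{thm:minimax}
Let $n\ge3$ and $b\ge0$, and let every sequence in $\V$ have at least $\phi T-b$
ones. Then
\[
 P(\V)\le R^*(\V)\le P(\V)+\frac{24}{\alpha}\sqrt{n(\alpha T+b)} .
\]
If $n\ge4$ and $\phi\ge1/2$, then also
\[
 R^*(\V)\ge\frac1{360}\min\Big\{T,\sqrt{(n-2)T/\alpha}\Big\}-\frac b\alpha .
\]
In particular, if $b=0$, $n\ge4$, $\phi\ge1/2$ and $T\ge n/\alpha$, then
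$R^*(\V)=\Theta\big(P(\V)+\sqrt{nT/\alpha}\big)$ with absolute constants.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:regret} with $\Phi_\V$ and $F=\alpha T+b$.

For the first lower bound, run a $\V$-valid algorithm on the coin instance. Given
the past and $i_t$, the expectation of $c_{i_t,t}+\Phi_\V(h_t)$ is one of the three
terms in~\eqref{eq:bellman}, so it is at least $\Phi_\V(h_{t-1})$. Thus
$\E[\sum_{s\le t}c_{i_s,s}+\Phi_\V(h_t)]$ is nondecreasing in $t$. It equals $P(\V)$
at $t=0$. By validity it equals the regret at $t=T$.

For the second lower bound, let $m=n-2\ge2$, $q=3\alpha/2\le3/4$ and
$\Delta=\frac1{30}\min\{1,\sqrt{m/(\alpha T)}\}$. In instance $0$, the $m$
non-boundary arms are free and fail independently with probability $q$. Instance
$j$ lowers the failure probability of arm $j$ to $q'=(1-\Delta)q\ge\alpha$. In that
instance it is feasible to play $j$ with probability
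$\alpha/q'\ge\frac23(1+\Delta)$ and $i_{\max}$ otherwise. So
$C^*\le\frac13-\frac23\Delta$.

Let $N_j$ and $N_{\max}$ count the plays of $j$ and $i_{\max}$. Validity bounds the
expected number of failures, which gives
$q(T-\E_jN_{\max})-\Delta q\,\E_jN_j\le\alpha T+b$. The regret on instance $j$ is
therefore
\[
 \E_jN_{\max}-TC^*\ge\Delta\Big(\frac{2T}{3}-\E_jN_j\Big)-\frac b\alpha .
\]
Choose $j$ with $\E_0N_j\le T/m$. We have $\kl(q,q')\le9\alpha\Delta^2$, so the
chain rule and Pinsker's inequality give
\[
 \E_jN_j\le\frac Tm+T\sqrt{\frac{9\alpha\Delta^2T}{2m}}\le\frac T2+\frac T{12}.
\]
The regret is thus at least $\Delta T/12-b/\alpha$.
\end{proof}

\subsubsection{Lower Bounds on the Window Error}

The next bounds hold even for algorithms that know the instance and have to control
only undercoverage.

\begin{theorem}\label{thm:windowlb}
Let $n\ge3$, $\phi\ge1/2$ and $b\ge0$. Consider an algorithm with regret $R$ on the
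coin instance.
\begin{enumerate}
\item[(a)] If it guarantees $D_I\le b$ on all windows, then
$R\ge\dfrac{\sigma^2T-(b+1)^2}{\alpha(2b+3)}$.
\item[(b)] Let $L\le T$ satisfy $v=\sigma^2L\ge1$, and let $B>0$ and
$\eps\in(0,1)$. If $R\le T/B$ and the algorithm guarantees $D_I\le b$ on all windows
of length exactly $L$, then
\[
 b\ge\min\Big\{\eps\phi L,\ \sqrt{(1-\eps)\,v\ln_+(B^2/v)}\Big\}-5\sqrt v .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $U_0=1$ and $U_t=\max\{1,U_{t-1}+\phi-Y_t\}$. Then $U_t-1$ is the largest
value of $D_I$ over possibly empty windows ending at $t$, so $1\le U_t\le b+1$. Also
$U_t^2\ge(U_{t-1}+\phi-Y_t)^2$. The expected increase of $U_t^2$ is therefore at
least $\sigma^2$ when the coin is played, at least $2\phi\ge\sigma^2$ when
$i_{\min}$ is played, and at least $-2\alpha(b+1)$ when $i_{\max}$ is played.
Summing over $t$,
\[
 (b+1)^2\ge\sigma^2(T-R)-2\alpha(b+1)R\ge\sigma^2T-\alpha(2b+3)R .
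\]

(b) Take $\lfloor T/L\rfloor\ge T/(2L)$ disjoint windows of length $L$. In one of
them, let $X\sim\mathrm{Binomial}(L,\alpha)$ count the rounds with $Z_t=0$. The
algorithm fails in each such round unless it plays $i_{\max}$. So at least
$[X-\alpha L-b]_+$ rounds of the window have both $Z_t=0$ and $i_t=i_{\max}$. Since
$Z_t$ is independent of $i_t$, the expected number of such rounds over the whole
horizon is $\alpha R$. Using $\alpha L\le2v$, we obtain
\begin{equation}\label{eq:blocks}
 \frac TB\ge R\ge\frac{T}{4v}\,\E[X-\alpha L-b]_+ .
\end{equation}
Let $k=\lceil\alpha L+b+\sqrt v\rceil$ and $x=k-\alpha L$, so that
$b+\sqrt v\le x\le b+2\sqrt v$. If $x>\eps\phi L$, we are done. Otherwise
$\alpha L<k<L$. For such $k$, the inequality of Zubkov and Serov~\cite{ZS} states
that
\[
 \Pr[X\ge k]\ge\Pr\Big[\mathcal N(0,1)\ge\sqrt{2L\,\kl(k/L,\alpha)}\Big].
\]
For $p\in[\alpha,k/L]$ we have $p(1-p)\ge(1-\eps)\sigma^2$. Taylor's theorem then
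gives $2L\,\kl(k/L,\alpha)\le s^2$, where $s=x/\sqrt{(1-\eps)v}$. Integrating the
normal density over $[s,s+1]$,
\[
 \E[X-\alpha L-b]_+\ge\sqrt v\,\Pr[X\ge k]\ge\sqrt{\frac{v}{2\pi}}\;e^{-(s+1)^2/2}.
\]
With~\eqref{eq:blocks} this yields
$\ln_+(B^2/v)\le(s+1)^2+\ln(32\pi)\le(s+3)^2$. Hence
$x\ge\sqrt{(1-\eps)v\ln_+(B^2/v)}-3\sqrt v$, and $b\ge x-2\sqrt v$ finishes the
proof.
\end{proof}

Suppose an algorithm has regret $O(\sqrt{nT/\alpha})$. By part (a), its error over
all windows satisfies $b+1=\Omega(\sqrt{\alpha T/n})$. For fixed $\phi$ and
$\ln(T/n)\ll L\ll T/n$, part (b) shows that its worst-case error at length $L$ is at
least $(1-o(1))\sqrt{\sigma^2L\ln(T/(nL))}$. Both match Corollary~\ref{cor:main}.
We also obtain the full tradeoff for a uniform error bound.

\begin{corollary}\label{cor:tradeoff}
Let $n\ge4$, $\phi\ge1/2$, $T\ge n/\alpha$ and $B\ge4$. Under the requirement that
$0\le S_t\le B$ for all $t$, the minimax regret is
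$\Theta\big(T/B+\sqrt{nT/\alpha}\big)$.
\end{corollary}

\begin{proof}
For the upper bound, use the multi-scale potential with parameter
$\min\{B,4\sqrt{\alpha T/n}\}$. Theorem~\ref{thm:minimax} gives the lower bound
$\Omega(\sqrt{nT/\alpha})$. If $(B+1)^2\le\sigma^2T/2$, then
Theorem~\ref{thm:windowlb}(a) gives $\Omega(T/B)$. Otherwise
$T/B=O(\sqrt{T/\alpha})$.
\end{proof}

\subsection{Instantiations: Score Thresholds, Intervals and Contexts}

In this section the inputs are i.i.d.\ for the purpose of regret. The benchmark is
the best feasible mixture over the \emph{whole} family of rules, before any
discretization. Theorem~\ref{thm:valid} holds for every base learner, so it applies
to all three settings on arbitrary inputs.

\subsubsection{Fixed Scoring Rules with a Scalar Threshold}

The learner picks $\tau\in[\tau_{\min},\tau_{\max}]$. Success and cost are
nondecreasing in $\tau$ for every input, and the two endpoints are the boundary
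arms. As in~\cite{GKMS}, the expected cost is Lipschitz in $\tau$, and we treat the
Lipschitz constant and the length of the range as constants.

\begin{corollary}\label{cor:threshold}
For $\alpha T\ge8$, there is an algorithm with regret $O(\alpha^{-1/3}T^{2/3})$ that
satisfies Theorem~\ref{thm:valid} with $B=O((\alpha T)^{1/3})$.
\end{corollary}

\begin{proof}
Following~\cite{KL,GKMS}, use an evenly spaced grid that includes both endpoints,
here with $n=\lceil(\alpha T)^{1/3}\rceil$ points. Rounding thresholds up keeps a
mixture feasible and adds $O(T/n)$ to its total cost. Apply
Corollary~\ref{cor:main}.
\end{proof}

\subsubsection{Interval Selection}

The learner picks a closed, possibly empty, interval $J_t\subseteq[0,1]$. It pays
$|J_t|$ and learns only whether a hidden point $y_t\in[0,1]$ lies in $J_t$. A grid
with $d$ cells yields order $d^2$ intervals, which~\cite{GKMS} treats as unrelated
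arms. Their losses, however, are linear in $O(d)$ features, and
Lemma~\ref{lem:reduction} lets us use this.

\begin{corollary}\label{cor:interval}
For fixed $\phi$ and $T\ge2$, there is an algorithm with regret
$O(T^{2/3}\ln^{1/3}T)$ that satisfies Theorem~\ref{thm:valid} with $B=4T^{1/3}$.
\end{corollary}

\begin{proof}
The arms are the empty interval and the intervals with endpoints in
$\{0,1/d,\dots,1\}$. Rounding outward keeps a mixture feasible and adds at most
$2T/d$ to its total cost. Partition $[0,1]$ into the $d+1$ grid points and the $d$
open cells. Represent an arm by the indicator vector of the parts it contains,
followed by a coordinate equal to $1$. Both $|J|$ and $1-\one\{y_t\in J\}$ are linear
in this vector, and hence so is $\ell_{J,t}$.

Consider $N$ actions in $\mathbb R^m$ with adaptively chosen linear losses bounded
by $1$ in absolute value. Exponential weights with John's exploration has
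$R_{\mathrm{base}}=O(\sqrt{mT\ln N})$ in this setting~\cite{BCK}. Here $m=2d+2$ and
$N\le(d+2)^2$. By Lemmas~\ref{lem:multi} and~\ref{lem:reduction}, the total regret
is
\[
 O\Big(\frac B\alpha+\frac TB+\frac1\alpha\sqrt{dT\ln(d+2)}+\frac Td\Big).
\]
Take $d=\lceil(T/\ln T)^{1/3}\rceil$.
\end{proof}

The exponent in both corollaries is optimal, even under a validity requirement
weaker than that of~\cite{GKMS}. The proof is in Appendix~\ref{app:interval}.

\begin{theorem}\label{thm:intervallb}
For each $\phi\in[1/2,1)$ there is $c>0$ with the following property. Every
interval selection algorithm that guarantees $D_{[1,T]}\le cT^{2/3}$ has regret at
least $cT^{2/3}$ on some i.i.d.\ instance. The same holds for scalar thresholds
with a known $1$-Lipschitz cost.
\end{theorem}

\subsubsection{Contextual Selection}

Suppose the learner sees a context before choosing among the $n$ arms. Let $\Pi$ be
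a finite class of maps from contexts to arms that contains the two constant boundary
policies. The benchmark is the cheapest mixture of policies whose success
probability, averaged over the context, is at least $\phi$.

\begin{corollary}\label{cor:context}
For $T\ge n/\alpha$, there is an algorithm with the validity guarantees of
Corollary~\ref{cor:main} and regret $O(\alpha^{-1}\sqrt{nT\ln|\Pi|})$.
\end{corollary}

\begin{proof}
Take $B=4\sqrt{\alpha T/n}$. The price $\lambda_t$ does not depend on the current
context, so the proof of Lemma~\ref{lem:reduction} applies unchanged with policies
in place of arms. Use Exp4~\cite{ACFS} as the base learner. For losses in $[0,1]$,
its expected regret against each fixed policy is at most
$\sqrt{2nT\ln|\Pi|}$~\cite[Theorem~4.2]{BC}.
\end{proof}

\section{Conclusion}

The minimax regret of conformal selection is the cost of staying valid with a known
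coin, plus a learning cost of order $\sqrt{nT/\alpha}$. Spending comparable amounts
on the two gives coverage at all time scales with the best possible leading
constant. Several questions remain. Our algorithms use the horizon, and we do not
know whether the same leading constant is attainable without it. For intervals, a
factor $\ln^{1/3}T$ separates the upper and lower bounds, and for intervals and
contexts we have not optimized the dependence on $\alpha$. Finally,
Lemma~\ref{lem:account} relies on the outcome being a single bit. Whether one
instance remains the hardest under several simultaneous coverage constraints is
open.

\appendix

\section{Intervals and Thresholds: Proof of Theorem~\ref{thm:intervallb}}
\label{app:interval}

We hide a small bump in one of many cells, as in the pricing lower bound of
Kleinberg and Leighton~\cite{KL}. Short intervals could locate the bump quickly, so
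we add an atom at $0$ that makes them expensive.

\paragraph{Setting.}
Split $[0,1/4]$ into $m$ cells of width $w=1/(4m)$. Let $P_0$ put mass $1/4$ at $0$
and spread mass $3/4$ uniformly over $[0,1]$. For $1\le j\le m$, obtain $P_j$ by
multiplying the density by $3/2$ on the left half of cell $j$ and by $1/2$ on its
right half. Say that an interval \emph{probes} $j$ if it has an endpoint in the
interior of cell $j$. Every interval $J$ satisfies
\begin{equation}\label{eq:length}
 |J|=\tfrac43P_j(J)-\tfrac13\one\{0\in J\}-\Delta_j(J),
\end{equation}
where $\Delta_j(J)=\frac43(P_j(J)-P_0(J))$. Here
$|\Delta_j(J)|\le\min\{w/4,|J|/2\}$, and $\Delta_j(J)=0$ unless $J$ probes $j$.

\paragraph{Regret under $P_j$.}
The interval $J^*$ from $0$ to the midpoint of cell $j$ has $\Delta_j(J^*)=w/4$ and
$P_j(J^*)\le7/16<\phi$. Play it with probability
$\alpha/(1-P_j(J^*))\in[\alpha,1]$, and play $[0,1]$ otherwise. This mixture has
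coverage exactly $\phi$, so~\eqref{eq:length} gives
$C^*\le\frac43\phi-\frac13-\frac{\alpha w}{4}$.

Consider an algorithm that guarantees $D_{[1,T]}\le b$. Let $M$ count the rounds
with $0\notin J_t$, and let $N_j$ count the rounds that probe $j$. Validity gives
$\E_j\sum_tP_j(J_t)\ge\phi T-b$. By~\eqref{eq:length}, the regret under $P_j$ is at
least
\[
 \E_jW_j-\tfrac43b,\qquad\text{where }W_j=\frac M3+\frac w4(\alpha T-N_j).
\]
Let $\mathcal E_j$ be the event that $M\le3wT$ and $N_j\ge\alpha T/2$. Outside
$\mathcal E_j$ we have $W_j\ge\alpha wT/8$, and we always have $W_j\ge-wT/4$. Hence
\begin{equation}\label{eq:W}
 \E_jW_j\ge\frac{wT}{8}\big(\alpha-3\Pr\nolimits_j[\mathcal E_j]\big).
\end{equation}

\paragraph{Some $\mathcal E_j$ is unlikely.}
Modify the algorithm so that it switches permanently to $[0,1]$ just before $M$
would exceed $3wT$. Let $\nu_j$ be the law of the modified interaction under $P_j$.
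The two algorithms agree on $\mathcal E_j$, so
$\Pr_j[\mathcal E_j]\le\nu_j(N_j\ge\alpha T/2)$.

A play of $J$ carries information
\[
 \kl\big(P_0(J),P_j(J)\big)\le\frac{(9/16)\,\Delta_j(J)^2}{P_j(J)(1-P_j(J))},
\]
where the bound is read as $0$ when $\Delta_j(J)=0$. Suppose $J$ probes $j$. If
$0\in J$, then $J$ probes no other cell and $1/4\le P_j(J)\le7/16$, so the bound is
at most $w^2$. If $0\notin J$, then $J$ probes at most two cells and
$\frac38|J|\le P_j(J)\le\frac34$. Since $\Delta_j(J)^2\le w|J|/8$, the bound is at
most $w$. The chain rule now gives
\[
 \sum_{j=1}^m\mathrm{KL}(\nu_0\,\|\,\nu_j)\le w^2T+2w\cdot3wT=7w^2T .
\]
Since $\sum_jN_j\le2T$, at most $4/\alpha$ indices have $N_j\ge\alpha T/2$ on any
path. By Pinsker's and Jensen's inequalities,
\[
 \frac1m\sum_{j=1}^m\Pr\nolimits_j[\mathcal E_j]\le\frac{4}{\alpha m}+\sqrt{14w^3T}.
\]
Take $m=\lceil KT^{1/3}\rceil$, with $K$ depending only on $\phi$ and so large that
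the right side is at most $\alpha/6$. By~\eqref{eq:W}, some $P_j$ then has regret at
least $\alpha wT/16-\frac43b$. This is at least $cT^{2/3}$ when $b=cT^{2/3}$ and $c$
is small enough.

\paragraph{Thresholds.}
Let $\tau\in[-1,1]$ have cost $[\tau]_+$ and succeed when $y_t\le\tau$. A threshold
algorithm is then an interval algorithm that uses only the empty interval and
intervals of the form $[0,\tau]$. The benchmark mixture above is of this form too,
so the same lower bound applies. \qed

\end{document}
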